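# The Optimal Trade-off Between Samples and Rounds for PCA under Communication and Local Privacy Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study principal component analysis when each client holds one sample from a $d$-dimensional spiked Gaussian model and sends one message, which has $b$ bits or is $\alpha$-locally private. The server contacts the clients in $r$ rounds. We determine the sample complexity of estimating the leading component, up to absolute constants, for every $r$. With $b$ bits, spike strength $\lambda\le1$ and squared sine error $\varepsilon$, it is

$$\frac{d^2}{\lambda^2 b}\left(\frac1\varepsilon+r\Big[\Big(\frac{d}{b\varepsilon}\Big)^{1/r}-1\Big]\right).$$

For one bit and constant accuracy, this gives $d^3$ without interaction, $d^{2+1/r}$ for any fixed $r$, and $d^2\log d$ with unlimited rounds. The same law holds under local privacy and for subspaces of dimension $k\le b$. For larger $k$, we obtain the optimal rate without interaction, and with interaction at high accuracy. The lower bound covers arbitrary message functions, and the protocol runs in polynomial time.

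## 1 Introduction

In federated data analysis, a server must learn from data that it never sees in full. A basic task is principal component analysis (PCA), whose standard statistical model is

$$x_1,\dots,x_n\ \text{i.i.d.}\ \sim\mathcal N(0,\Sigma),\qquad \Sigma=I_d+\Theta\Theta^\top,\qquad \Theta\in\mathbb R^{d\times k}. \tag{1}$$

Client $i$ holds $x_i$, and the server wants the column space of $\Theta$. Messages are limited by bandwidth or by privacy, and they can be collected in two ways:

1. **Without interaction.** Every client's encoding rule is fixed in advance.
2. **In rounds.** The rule given to a client may depend on the messages from earlier rounds.

Rounds are slow in a large network, so one would like to know how many samples each of them saves. For dense mean estimation, interaction saves essentially nothing [7, 12]. We answer the question for PCA, where each additional round lowers the exponent of the dimension.

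### 1.1 Main Contributions

- **Protocol.** Algorithm 1 performs one power iteration per round from sign bits. Its guarantee has no superfluous logarithmic factor (Theorem 1).
- **Lower bound.** For every protocol, we bound the factor by which one round can multiply the Fisher information of the transcript. This gives a lower bound for each $r$ (Theorem 2).
- **Optimal rates.** The bounds match for all $r$ when $k\le b$, and in two further regimes for all $k$ (Corollary 3). For $k=1$ and constant $\lambda,\varepsilon$, the sample complexities are as follows.

| Rounds | $b$ bits | $\alpha$-local privacy, $\alpha\le1$ |
|---|---|---|
| $1$ | $d^3/b^2$ | $d^3/\alpha^2$ |
| $2$ | $d^{5/2}/b^{3/2}$ | $d^{5/2}/\alpha^2$ |
| fixed $r$ | $d^{2+1/r}/b^{1+1/r}$ | $d^{2+1/r}/\alpha^2$ |
| unlimited | $(d^2/b)\ln(ed/b)$ | $(d^2\ln d)/\alpha^2$ |

**Outline.** Section 2 defines the model and discusses earlier work. The protocol is in Section 3 and the theorems are in Section 4. Section 5 lists what remains open. The appendices contain the proofs.

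## 2 Setting and State of the Art

We write $\|\cdot\|$ for the Euclidean and operator norms, and $s_j(\cdot)$ for the $j$-th largest singular value. The symbols $\lesssim,\gtrsim,\asymp$ hide absolute constants only.

### 2.1 Protocols

A *channel* $W$ maps $x\in\mathbb R^d$ to a random message $y$ in a finite alphabet, with probabilities $W(y\mid x)$. It is a *$b$-bit channel* if the alphabet has at most $2^b$ elements. It is *$\alpha$-locally private* if $W(y\mid x)\le e^\alpha W(y\mid x')$ for all $y,x,x'$.

An *$r$-round protocol* splits the clients into $r$ batches, possibly empty, whose sizes $n_1,\dots,n_r$ are fixed in advance. Each client sends one message. Its channel may depend on public randomness and on all messages from earlier batches. Broadcasts from the server are free. Taking $r=n$ gives all sequentially interactive protocols.

The server outputs an orthogonal projector $\widehat P$ of rank $k$. If $U\in\mathbb R^{d\times k}$ is an orthonormal basis of the column space of $\Theta$, the loss is

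$$L=\tfrac1k\|(I-\widehat P)U\|_F^2 ,$$

the average squared sine of the principal angles. Without constraints, loss $\varepsilon$ requires order $d/(\lambda^2\varepsilon)$ samples when the spikes have strength $\lambda\le1$ [8].

### 2.2 PCA from Limited Observations

Wang and Xu [19] study locally private PCA and give a non-interactive mechanism that perturbs each matrix $x_ix_i^\top$. Azizyan, Krishnamurthy and Singh [3] estimate a covariance matrix from a few random projections of each sample, at a cost of order $d^3$ samples. Saad-Falcon, Ancelin and Romberg [15] obtain error of order $d^2/n$ for the leading eigenvector from two adaptive projections per sample.

A gap between $d^3$ and $d^2$ is therefore familiar for linear measurements. Lower bounds for that model do not apply to a client who sees the whole sample and may send any function of it.

Logarithmic factors due to a random start are also known in other models. Dey [10] identifies the $d\log d$ threshold of Oja's algorithm on uncompressed data. Simchowitz, El Alaoui and Recht [16] prove that the overlap with a spike grows at most geometrically under matrix–vector queries. Our lower bound shares this picture of geometric growth, but uses a different argument.

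### 2.3 Lower Bounds and Interaction

The closest technique is the Fisher information method of Barnes, Han and Özgür [6], extended to privacy in [5]. It bounds the information in a message uniformly over the parameter, so its conclusion does not depend on $r$. We prove the first term of Theorem 2 in this way. The link between log-Sobolev inequalities and Bayesian Cramér–Rao bounds appears in [2].

Interaction is known to help for sparse and block-sparse means [1]. Separations between numbers of rounds under local privacy have been obtained from pointer chasing [14]. We are not aware of an earlier matching trade-off between samples and rounds for PCA under either of our constraints.

## 3 A New Algorithm

The protocol is a noisy power method in the sense of Hardt and Price [13], applied to $\Sigma-I$. All parties know a subspace with orthonormal basis $V$, computed from earlier messages. A client encodes its coordinates in this subspace separately, a device also used for gradient compression in [9]. Half of its bits describe these coordinates. The other half describe the whole sample, through a version of the hemisphere encoding of [11].

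Two details keep the bound sharp. Sending products of signs lets the protocol work with a single bit. Also, the bias caused by taking signs only rescales the columns of $\Sigma V$, and the server can undo it.

Under the $b$-bit constraint, set $\tau=1$. Under $\alpha$-local privacy, set $b=\lceil\alpha\rceil$ and $\tau=\min(\alpha,1)$. In both cases let

$$m=\max(b,k),\qquad h=\lceil b/2\rceil,\qquad q=\min(d,256m),\qquad R=16\sqrt d .$$

> **Algorithm 1.** Parameters: $T_1,\dots,T_r$.
>
> **Initialization.** Draw $V_0\in\mathbb R^{d\times q}$ uniformly among matrices with orthonormal columns. Split $[q]$ into $\lceil q/h\rceil$ blocks of size at most $h$.
>
> **For** $t=1,\dots,r$, write $V=V_{t-1}=[v_1,\dots,v_q]$ and assign $n'_t=\lceil T_td/(h\tau^2)\rceil$ new clients to each block.
>
> *Each client*, with sample $x$, block $B$ and its own independent public vectors $g_1,\dots,g_h\sim\mathcal N(0,I_d)$:
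>
> 1. Sets $x^\flat=x\,\mathbf 1\{\|x\|\le R\}$ and draws independent signs $\xi_1,\dots,\xi_h$ with means $\operatorname{sgn}\langle g_l,x\rangle\,\|x^\flat\|/R$.
> 2. Computes $\zeta_j=\operatorname{sgn}\langle v_j,x\rangle$ for $j\in B$.
> 3. Sends $\xi_1\xi_l$ for $2\le l\le h$ and $\xi_1\zeta_j$ for $j\in B$. In the private case, each sign is flipped independently with probability $1/(1+e^{\alpha/b})$.
>
> *The server*:
>
> 4. Calls the received signs $\hat\xi_l$ and $\hat\zeta_j$, after multiplying them by $\coth(\alpha/(2b))$ in the private case. It sets $\hat\xi_1=1$, and $\hat\zeta_j=0$ for $j\notin B$.
> 5. Forms $\Xi=\frac{\pi R}{2h}\big(\sum_l\hat\xi_lg_l\big)\hat\zeta^\top$ for each client, and sums over the round to get $\widehat Z=\frac1{n'_t}\sum\Xi$.
> 6. Lets $\widehat D$ be the diagonal part of $V^\top\widehat Z$, with diagonal entries clipped to $[1,4]$, and sets $M_t=\widehat Z\widehat D-V$.
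> 7. Chooses $V_t\in\mathbb R^{d\times q}$ with orthonormal columns whose span contains the columns of $M_t$.
>
> **Output** the projector onto the top $k$ left singular vectors of $M_r$.

A client sends at most $2h-1\le b$ bits. In the private case each bit passes through $(\alpha/b)$-private randomized response, so the message is $\alpha$-locally private.

## 4 Theoretical Results

We work under the following assumptions.

- **H1.** The data follow (1) with $\lambda I_k\preceq\Theta^\top\Theta\preceq9\lambda I_k$, for a known $\lambda\in(0,1]$.
- **H2.** Either all channels have $b$ bits, with $1\le b\le d$, or all are $\alpha$-locally private, with $0<\alpha\le d$. The parameters $b,\tau,m$ are as in Section 3.
- **H3.** We have $d\ge d_0$ for an absolute constant $d_0$, $k\le d/16$, $\varepsilon\le36^{-2}$ and $\lambda^2\varepsilon\ge e^{-d}$.

H1 is the usual spiked class, with a signal that is at most of the order of the noise. The last condition in H3 excludes only exponentially small parameters. It serves to neglect the truncation in line 1 and is not needed for the lower bound.

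**Definition 1 (Sample complexity).** Let $n_r^*$ be the smallest $n$ for which some $r$-round protocol satisfying H2 achieves $L\le\varepsilon$ with probability at least $3/4$, for every $\Theta$ satisfying H1.

**Definition 2 (Round function).** For $K\ge1$, let

$$\Psi_r(K)=r\,(K^{1/r}-1)=\int_1^Kt^{1/r-1}\,dt .$$

It decreases from $K-1$ at $r=1$ to $\ln K$ as $r\to\infty$.

### 4.1 Upper Bound

**Theorem 1.** *Assume H1–H3. For every $r\ge1$,*

$$n_r^*\ \lesssim\ \frac{d^2}{(\lambda\tau b)^2}\left(\frac m\varepsilon+m\,\Psi_r\Big(\frac d{m\varepsilon}\Big)\right).$$

*Algorithm 1 attains this bound in at most $r$ rounds, with the stronger guarantee $\|(I-\widehat P)U\|^2\le\varepsilon$.*

The two terms correspond to two phases. A random subspace has squared overlap about $m/d$ with the target. A round with order $\nu d^2m/(\lambda\tau b)^2$ clients multiplies the overlap by $\nu$, until it becomes constant. The last round then pays for the final accuracy.

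### 4.2 Lower Bound

**Theorem 2.** *Assume H1–H3. For every $r\ge1$,*

$$n_r^*\ \gtrsim\ \frac{d^2}{(\lambda\tau b)^2}\left(\frac m\varepsilon+b\,\Psi_r\Big(\frac d{b\varepsilon}\Big)\right).$$

**Corollary 3.** *Assume H1–H3.*

1. *If $k\le b$, and in particular if $k=1$, then for every $r$,*
$$n_r^*\asymp\frac{d^2}{\lambda^2\tau^2b}\left(\frac1\varepsilon+\Psi_r\Big(\frac d{b\varepsilon}\Big)\right).$$
2. *For every $k$, we have $n_1^*\asymp d^3/(\lambda^2\tau^2b^2\varepsilon)$.*
3. *For every $k$, if $r\ge\ln(d/\varepsilon)$ and $\varepsilon\le1/\ln d$, then $n_r^*\asymp d^2\max(b,k)/(\lambda^2\tau^2b^2\varepsilon)$.*

*Proof.* In item 1, $m=b$. In item 2, the brackets in both theorems are of order $d/\varepsilon$. In item 3, $\Psi_r(d/(m\varepsilon))\le2\ln(d/\varepsilon)\lesssim1/\varepsilon$. ∎

**Remark 1.** At constant accuracy, with $k=b=1$, order $\log d$ rounds are necessary and sufficient to come within a constant factor of the best sequential protocol. When $k>b$ and neither item 2 nor item 3 applies, our bounds need not match. Their ratio is always $O(k/b)$.

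**On the proof of Theorem 2.** Take $k=1$ and write $\theta$ for the spike. Since $\theta$ and $-\theta$ give the same law, the Fisher information of a message can be bounded by the squared norm of an odd function of $\theta$. The Jacobian of this function has operator norm $O(\sqrt b)$ and Frobenius norm $O(b)$.

The Frobenius bound makes a message nearly useless for a random $\theta$. The operator bound shows that it becomes useful only as the posterior moves away from the prior. That movement is controlled by the Fisher information already collected, which gives a multiplicative recursion over the rounds.

## 5 Conclusion and Discussion

We have determined how many samples each round of interaction saves in estimating a principal component under a bit budget or local privacy. For short messages the saving is polynomial in $d$ at every fixed number of rounds, and a factor $\log d$ remains however many rounds are used.

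Three questions are left open. The first is the gap in Remark 1, where we expect Theorem 1 to be sharp. The second is the case of strong spikes, $\lambda\gg1$. The third concerns protocols in which a client may speak several times, which our lower bound does not cover.

## Appendix A. Proof of Theorem 1

In both appendices we write a sample as $x=g+\Theta z$, with independent $g\sim\mathcal N(0,I_d)$ and $z\sim\mathcal N(0,I_k)$. We use the following standard facts, where $\psi_2$ and $\psi_1$ denote the sub-Gaussian and sub-exponential norms.

**Proposition 4** (see [18]).

1. *For $p\ge p'$, the singular values of a $p\times p'$ standard Gaussian matrix lie in $[\sqrt p-\sqrt{p'}-t,\ \sqrt p+\sqrt{p'}+t]$. Each side fails with probability at most $e^{-t^2/2}$.*
2. *Independent centered variables satisfy $\|\sum X_i\|_{\psi_2}^2\lesssim\sum\|X_i\|_{\psi_2}^2$. A centered $1$-Lipschitz function of a standard Gaussian vector has $\psi_2$ norm $O(1)$. Any two variables satisfy $\|XY\|_{\psi_1}\le\|X\|_{\psi_2}\|Y\|_{\psi_2}$.*
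3. *(Bernstein.) Independent centered variables satisfy, for an absolute $c_0>0$,*
$$\mathbb P\Big(\Big|\sum X_i\Big|\ge t\Big)\le2\exp\Big(-c_0\min\Big\{\frac{t^2}{\sum\|X_i\|_{\psi_1}^2},\frac t{\max\|X_i\|_{\psi_1}}\Big\}\Big).$$
4. *There is a set of at most $9^{p+p'}$ pairs $(a,c)$ of unit vectors such that every $p\times p'$ matrix satisfies $\|A\|\le2\max|a^\top Ac|$.*

We first analyze one round.

**Lemma 5.** *Fix $V$, and run one round with parameter $T$, where $d\le T\le e^{8d}$. Let $M$ be its result and $N=M-\Theta\Theta^\top V$. There is an absolute constant $C_0\ge1$ such that, for every $u\in[q,d]$, with probability at least $1-3e^{-u}$,*

$$\|N\|\le C_0\sqrt{d/T}\qquad\text{and}\qquad\|U^\top N\|\le C_0\sqrt{u/T}.$$

*Proof.* **Step 1: the mean.** Since $\xi_1^2=1$, a client's matrix equals

$$\Xi=\frac\pi2\,\tilde x\,\tilde\zeta^\top,\qquad\tilde x=\frac Rh\sum_{l}\eta_l\xi_lg_l,\qquad\tilde\zeta_j=\eta'_j\zeta_j\mathbf 1\{j\in B\}.$$

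The factors $\eta_l,\eta'_j$ represent the flips and their rescaling. They have mean one and are independent of each other and of everything else. We have $\eta_1=1$, and all factors equal one without privacy.

Moreover $|\eta_l|\le5$ and $|\eta'_j|\le5/\tau$. Indeed, if $\alpha\le1$ then $h=1$ and $\coth(\alpha/2)\le3/\alpha$. If $\alpha>1$ then $\alpha/b\ge1/2$ and $\coth(1/4)\le5$.

Given $x$, the vectors $\tilde x$ and $\tilde\zeta$ are independent, and $\mathbb E[\tilde x\mid x]=\sqrt{2/\pi}\,x^\flat$. Let $D$ be diagonal with $D_{jj}=(v_j^\top\Sigma v_j)^{1/2}\in[1,\sqrt{10}]$. Regressing $x$ on $\langle v_j,x\rangle$ gives

$$\mathbb E[x\,\zeta_j]=\sqrt{2/\pi}\;\Sigma v_j/D_{jj}.$$

Thus $\mathbb E\widehat Z$ equals $Z:=\Sigma VD^{-1}$, up to the effect of truncation. Since $\|\Sigma\|\le10$, Gaussian concentration gives $\mathbb P(\|x\|>R)\le e^{-8d}$. By Cauchy–Schwarz,

$$\|\mathbb E\widehat Z-Z\|\lesssim\sqrt q\,e^{-4d}\le\sqrt{q/T}. \tag{2}$$

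**Step 2: the fluctuations.** Fix unit vectors $a\in\mathbb R^d$ and $c\in\mathbb R^q$. Given $x$, the variable $\langle a,\tilde x\rangle$ is a sum of $h$ independent terms, bounded in absolute value by $5(R/h)|\langle a,g_l\rangle|$. Its conditional mean is at most $|\langle a,x\rangle|$ in absolute value. Hence $\|\langle a,\tilde x\rangle\|_{\psi_2}\lesssim\sqrt{d/h}$.

For the sign vector we argue as in [20]. Given $z$, the $\tilde\zeta_j$ are independent, because the $v_j$ are orthonormal. For $j\in B$ their conditional means are $\varphi(v_j^\top\Theta z)$, where $\varphi(t)=\operatorname{erf}(t/\sqrt2)$ is odd and $1$-Lipschitz. The function $z\mapsto\sum_{j\in B}c_j\varphi(v_j^\top\Theta z)$ is therefore centered and $3\|c_B\|$-Lipschitz. It follows that $\|\langle c,\tilde\zeta\rangle\|_{\psi_2}\lesssim\|c_B\|/\tau$.

Let $n'$ be the number of clients per block, and let $X_i=a^\top(\Xi_i-\mathbb E\Xi_i)c/n'$. We have $\sum_B\|c_B\|^2=1$ and $n'\ge T\ge d$, so

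$$\sum_i\|X_i\|_{\psi_1}^2\lesssim\frac d{h\tau^2n'}\le\frac1T,\qquad\max_i\|X_i\|_{\psi_1}\lesssim\frac1{\sqrt{Td}}.$$

For $u\in[q,d]$, Bernstein's inequality gives $|\sum X_i|\lesssim\sqrt{u/T}$ except with probability $e^{-6u}$. Now let $E$ be a fixed matrix with at most $u$ orthonormal columns. A union bound over at most $9^{2u}\le e^{5u}$ pairs, together with (2), yields

$$\|E^\top(\widehat Z-Z)\|\lesssim\sqrt{u/T}\quad\text{with probability at least }1-e^{-u}. \tag{3}$$

**Step 3: the rescaling.** Apply (3) to $E=U$ and to $E=V$, and also to $E=I_d$ with $d$ in place of $u$. The diagonal part of $V^\top Z$ is $D$, so $\|\widehat D-D\|\le\|V^\top(\widehat Z-Z)\|\lesssim\sqrt{u/T}$. Finally,

$$N=(\widehat Z-Z)\widehat D+Z(\widehat D-D),$$

where $\|\widehat D\|\le4$ and $\|Z\|\le10$. Both bounds follow. ∎

*Proof of Theorem 1.* **Step 1: parameters.** Let $K=d/(m\varepsilon)\ge e^2$. It suffices to treat $r\le\ln K$. Indeed, for larger $r$ we use only $r_0=\lfloor\ln K\rfloor$ rounds, and $\Psi_{r_0}(K)\le e^2\ln K\le e^2\Psi_r(K)$. Set

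$$\nu=K^{1/r}\ge e,\qquad\rho_t=\min\{1/2,\ \nu^tm/d\}.$$

Let $\nu_t=\nu$ for $t<r$, and let $\nu_r=1/(\rho_{r-1}\varepsilon)\le2/\varepsilon+\nu$. Choose

$$T_t=2048\,C_0^2\,\nu_t\,d/\lambda^2 .$$

By H3, $d\le T_t\le e^{8d}$ once $d_0$ is large enough. The number of clients is

$$\sum_t\lceil q/h\rceil n'_t\lesssim\frac{d^2m}{(\lambda\tau b)^2}\Big(r\nu+\frac1\varepsilon\Big).$$

This is the claimed bound, since $r\nu\le2\Psi_r(K)$.

Apply Lemma 5 in round $t$, conditionally on the past, with $u_t=\min\{d,512\nu^{t-1}m\}$. Note that $q\le u_t\le512\rho_{t-1}d$. Since $r\le2d$, the total failure probability $3\sum_te^{-u_t}$ is below $1/8$. Outside this event, the errors $N_t=M_t-\Theta\Theta^\top V_{t-1}$ satisfy

$$\|N_t\|^2\le\frac{\lambda^2}{8\nu_t},\qquad\|U^\top N_t\|^2\le\frac{\lambda^2\rho_{t-1}}4. \tag{4}$$

**Step 2: growth of the overlap.** We show by induction that $s_k(U^\top V_t)^2\ge\rho_t$ for $0\le t<r$.

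For $t=0$ this is clear if $q=d$. Otherwise $q=256m$, and we write $V_0=G(G^\top G)^{-1/2}$ with $G$ standard Gaussian. By Proposition 4, with probability at least $1-2e^{-8}$, we have $s_k(U^\top G)\ge\sqrt q/2$ and $\|G\|\le3\sqrt d$. Then $s_k(U^\top V_0)^2\ge q/(36d)\ge\rho_0$.

Suppose the claim holds at $t-1$. The matrix $S_t=\Theta\Theta^\top V_{t-1}$ has the same column space as $U$, and $s_k(S_t)\ge\lambda\sqrt{\rho_{t-1}}$. By (4), $s_k(U^\top M_t)\ge\lambda\sqrt{\rho_{t-1}}/2$. So for each unit $a\in\mathbb R^k$ there is $c$ with $U^\top M_tc=a$ and $\|c\|^2\le4/(\lambda^2\rho_{t-1})$.

The vector $w=M_tc$ lies in the span of $V_t$ and satisfies

$$\langle w,Ua\rangle=1,\qquad\|w\|^2\le1+\|N_t\|^2\|c\|^2\le1+\frac1{2\nu\rho_{t-1}}.$$

Therefore $\|V_t^\top Ua\|^2\ge\|w\|^{-2}\ge\min\{1/2,\nu\rho_{t-1}\}\ge\rho_t$.

**Step 3: the last round.** Since $S_r$ has rank $k$,

$$\|(I-\widehat P)S_r\|\le s_{k+1}(M_r)+\|N_r\|\le2\|N_r\|.$$

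Dividing by $s_k(S_r)\ge\lambda\sqrt{\rho_{r-1}}$ and using (4), we get $\|(I-\widehat P)U\|^2\le1/(2\nu_r\rho_{r-1})\le\varepsilon$. The total failure probability is below $1/4$. ∎

## Appendix B. Proof of Theorem 2

We need three classical facts. Here $\mathcal W_2$ is the quadratic Wasserstein distance.

**Proposition 6** (see [4, 17]). *Let $\gamma_\sigma=\mathcal N(0,\sigma^2I_d)$.*

1. *(Poincaré.) Every $C^1$ Lipschitz function $\phi$ satisfies $\operatorname{Var}_{\gamma_\sigma}(\phi)\le\sigma^2\int\|\nabla\phi\|^2d\gamma_\sigma$.*
2. *(Talagrand and log-Sobolev.) Every law $\mu$ with a smooth positive density satisfies*
$$\mathcal W_2^2(\mu,\gamma_\sigma)\le2\sigma^2\,\mathrm{KL}(\mu\|\gamma_\sigma)\le\sigma^4\int\Big\|\nabla\ln\frac{d\mu}{d\gamma_\sigma}\Big\|^2d\mu .$$
3. *(Hardy.) For $p\ge3$ and $\phi\in H^1(\mathbb R^p)$, we have $\int\phi(w)^2\|w\|^{-2}dw\le\frac4{(p-2)^2}\int\|\nabla\phi\|^2dw$.*

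### B.1 The Information in One Message

For a channel $W$, define the law of the message and the trace of its Fisher information by

$$P_y(\Theta)=\mathbb E\,W(y\mid g+\Theta z),\qquad f_W(\Theta)=\sum_y\frac{\|\nabla P_y(\Theta)\|_F^2}{P_y(\Theta)}.$$

We discard the messages for which $W(y\mid\cdot)=0$ almost everywhere. The remaining $P_y$ are smooth and positive.

**Lemma 7.** *Let $W$ satisfy H2.*

1. *For every $k$ and every $\Theta$, we have $f_W(\Theta)\lesssim\tau^2b^2\|\Theta\|^2$.*
2. *For $k=1$ and every $\theta$, we have $f_W(\theta)\lesssim\tau^2b\|\theta\|^2$.*
3. *For $k=1$, every $\sigma>0$ and every law $\mu$ on $\mathbb R^d$ with finite second moment,*
$$\int f_W\,d\mu\lesssim\tau^2\big(\sigma^2b^2+b\,\mathcal W_2^2(\mu,\gamma_\sigma)\big).$$

*Proof.* Let $\omega_y=\sup_xW(y\mid x)$. Under either constraint, $\sum_y\omega_y\le e^b$. Steps 1–4 prove the lemma without the factor $\tau^2$, and Step 5 restores it.

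**Step 1: conditional moments in the location model.** For $\theta\in\mathbb R^d$, set

$$p_y(\theta)=\mathbb E\,W(y\mid\theta+g)/\omega_y\in(0,1],\qquad\ell_y=\ln(e/p_y).$$

Let $Y$ be the message produced from $\theta+g$, so that $\mathbb P(Y=y)=\omega_yp_y$. Then $\mathbb Ee^{\ell_Y}\le e^{b+1}$, and hence $\mathbb E\ell_Y^2\lesssim b^2$. Differentiating the Gaussian density gives

$$\bar g_y:=\frac{\nabla p_y}{p_y}=\mathbb E[g\mid y],\qquad A_y:=\frac{\nabla^2p_y}{p_y}=\mathbb E[gg^\top-I\mid y].$$

Given $Y=y$, the density of $g$ with respect to $\mathcal N(0,I)$ is at most $1/p_y$. By Jensen's inequality, every function $\phi$ satisfies

$$\mathbb E[\phi(g)\mid y]\le\ln(1/p_y)+\ln\mathbb Ee^{\phi(g)}.$$

First take $\phi=\langle\bar g_y,g\rangle$. Then take $\phi=(g^\top Qg-\operatorname{tr}Q)/4$ for symmetric $Q$ with $\|Q\|_F=1$, for which $\mathbb Ee^\phi\le e^{1/8}$. We obtain

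$$\|\bar g_y\|^2\le2\ell_y,\qquad\|A_y\|_F\le4\ell_y. \tag{5}$$

For a unit vector $v$, let $\kappa_y=\mathbb E[\langle v,g\rangle^2\mid y]$, so that $\mathbb E\kappa_Y^2\le3$. By (5), $\|\mathbb E[gg^\top\mid y]\|\le5\ell_y$. Cauchy–Schwarz then gives

$$\langle\bar g_y,v\rangle^2\le\kappa_y,\qquad\|A_yv\|\le1+\sqrt{5\ell_y\kappa_y}. \tag{6}$$

We can now prove item 1. Gaussian integration by parts in $z$ gives $\nabla P_y(\Theta)=\omega_y\,\mathbb E_z[\nabla^2p_y(\Theta z)]\,\Theta$. By Cauchy–Schwarz and (5),

$$f_W(\Theta)\le\|\Theta\|^2\,\mathbb E_z\sum_y\omega_y\,p_y(\Theta z)\,\|A_y(\Theta z)\|_F^2\lesssim b^2\|\Theta\|^2 .$$

**Step 2: an embedding with a small Jacobian.** Let $\Gamma(p)=\int_0^p\sqrt{\ln(e/t)/t}\,dt$, and define the vector-valued map

$$H(\theta)=\Big(\sqrt{\omega_yp_y}\;\bar g_y,\ \ \sqrt{\omega_y}\;\Gamma(p_y)\Big)_y .$$

Direct differentiation gives

$$\partial_v(\sqrt{p_y}\,\bar g_y)=\sqrt{p_y}\,\big(A_yv-\tfrac12\langle\bar g_y,v\rangle\bar g_y\big),\qquad\partial_v\Gamma(p_y)=\sqrt{p_y\ell_y}\,\langle\bar g_y,v\rangle.$$

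By (5), it follows that $\|\partial_vH\|^2\lesssim\mathbb E\big[\|A_Yv\|^2+\ell_Y\langle\bar g_Y,v\rangle^2\big]$. For a single unit vector $v$ we bound this with (6). For the sum over a basis we use (5). At every $\theta$, this gives

$$\|\partial_vH\|^2\lesssim\mathbb E[\ell_Y(1+\kappa_Y)]\lesssim b,\qquad\sum_{i=1}^d\|\partial_iH\|^2\lesssim\mathbb E\ell_Y^2\lesssim b^2. \tag{7}$$

**Step 3: the sign symmetry.** Let $k=1$. We claim that

$$f_W(\theta)\le F(\theta)^2,\qquad F(\theta):=\Big(\mathbb E_z\big[z^2\|H(z\theta)-H(-z\theta)\|^2\big]\Big)^{1/2}. \tag{8}$$

Fix $y$, and use the subscripts $\pm$ for values at $\pm z\theta$. Since $z$ is symmetric,

$$P_y=\tfrac{\omega_y}2\,\mathbb E_z[p_++p_-],\qquad\nabla P_y=\tfrac{\omega_y}2\,\mathbb E_z[z(p_+\bar g_+-p_-\bar g_-)].$$

By Cauchy–Schwarz,

$$\frac{\|\nabla P_y\|^2}{P_y}\le\frac{\omega_y}2\,\mathbb E_z\Big[z^2\,\frac{\|p_+\bar g_+-p_-\bar g_-\|^2}{p_++p_-}\Big]. \tag{9}$$

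For a given $z$, assume $p_+\ge p_-$, the other case being symmetric. With $a_\pm=\sqrt{p_\pm}\,\bar g_\pm$, we have

$$p_+\bar g_+-p_-\bar g_-=\sqrt{p_-}\,(a_+-a_-)+(\sqrt{p_+}-\sqrt{p_-})\,a_+ .$$

Also $\Gamma(p_+)-\Gamma(p_-)\ge2\sqrt{\ell_+}(\sqrt{p_+}-\sqrt{p_-})$ and $\|\bar g_+\|\le\sqrt{2\ell_+}$. Therefore

$$\frac{\|p_+\bar g_+-p_-\bar g_-\|}{\sqrt{p_++p_-}}\le\|a_+-a_-\|+|\Gamma(p_+)-\Gamma(p_-)|.$$

Squaring, inserting into (9) and summing over $y$ proves (8).

**Step 4: items 2 and 3.** By the first bound in (7) and Minkowski's inequality, $F$ is $O(\sqrt b)$-Lipschitz. Since $F(0)=0$, item 2 follows.

Under $\theta\sim\gamma_\sigma$ and for fixed $z$, the vector $H(z\theta)-H(-z\theta)$ is centered. Apply Poincaré's inequality to each coordinate, use the second bound in (7), and average over $z$. This gives $\int F^2d\gamma_\sigma\lesssim\sigma^2b^2$. For an optimal coupling $(\theta,\theta')$ of $\mu$ and $\gamma_\sigma$,

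$$\mathbb EF(\theta)^2\le2\,\mathbb EF(\theta')^2+2\,\mathbb E\big(F(\theta)-F(\theta')\big)^2\lesssim\sigma^2b^2+b\,\mathcal W_2^2(\mu,\gamma_\sigma),$$

which is item 3.

**Step 5: privacy with $\alpha<1$.** Here $b=1$ and $\tau=\alpha$. Let $\underline\omega_y=\inf_xW(y\mid x)$, so that $\sum_y\underline\omega_y\le1$. By privacy,

$$W(y\mid x)=\underline\omega_y\big(1+(e^\alpha-1)w_y(x)\big)\quad\text{with }w_y(x)\in[0,1].$$

Let $W_y$ be the one-bit channel that outputs $1$ with probability $w_y(x)$. Since $P_y\ge\underline\omega_y$,

$$f_W\le(e^\alpha-1)^2\sum_y\underline\omega_y\,\big\|\nabla\,\mathbb Ew_y(g+\Theta z)\big\|_F^2\le4\alpha^2\sum_y\underline\omega_y\,f_{W_y}.$$

Applying the previous steps to each $W_y$ gives all three items with the factor $\alpha^2$. ∎

### B.2 The Information in a Transcript

*Proof of Theorem 2.* Consider a protocol with $n$ clients that meets Definition 1. Give $\Theta$ independent $\mathcal N(0,\sigma^2)$ entries, with $\sigma^2=4\lambda/d$. By Proposition 4 and $k\le d/16$, H1 holds with probability at least $1-2e^{-d/32}$. When H1 holds and $L\le\varepsilon$, we have $\|(I-\widehat P)\Theta\|_F^2\le9\lambda k\varepsilon$. Hence

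$$\mathbb P\big(\|(I-\widehat P)\Theta\|_F^2\le9\lambda k\varepsilon\big)\ge1/2. \tag{10}$$

Fix the public randomness and the server's randomness at a value for which (10) still holds.

Let $\Lambda_t(\Theta)$ be the likelihood of the messages from the first $t$ rounds. It is a product of one factor $P_y(\Theta)$ per client. Writing $\theta_j$ for the columns of $\Theta$, set

$$J_{t,j}=\mathbb E\|\nabla_{\theta_j}\ln\Lambda_t\|^2,\qquad J_t=\frac1k\sum_{j=1}^kJ_{t,j},\qquad J_0=0.$$

Expectations are over both the prior and the messages. Given $\Theta$, the scores of successive messages are martingale differences. So $k(J_t-J_{t-1})$ is the sum of $\mathbb Ef_W(\Theta)$ over the channels $W$ of round $t$, and the same additivity holds column by column.

**Step 1: an additive bound.** With the other columns fixed, a client's message depends on $\theta_j$ through the rank-one model with channel

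$$x\mapsto\mathbb E\,W\Big(\cdot\ \Big|\ x+\sum_{i\ne j}z_i\theta_i\Big).$$

This channel also satisfies H2. Items 1 and 2 of Lemma 7 thus give

$$f_W(\Theta)\lesssim\tau^2\min\{b^2\|\Theta\|^2,\ b\|\Theta\|_F^2\}.$$

Since $\mathbb E\|\Theta\|^2\lesssim\lambda$ and $\mathbb E\|\Theta\|_F^2=4\lambda k$, we get

$$J_r\lesssim n\tau^2\lambda\min\{b^2/k,\ b\}=n\tau^2\lambda b^2/m. \tag{11}$$

**Step 2: a multiplicative bound.** Condition on the first $t-1$ rounds and on all columns except $\theta_j$. The rank-one channels of round $t$ are then fixed. The conditional law $\mu$ of $\theta_j$ satisfies $d\mu/d\gamma_\sigma\propto\Lambda_{t-1}$. By Proposition 6,

$$\mathbb E\,\mathcal W_2^2(\mu,\gamma_\sigma)\le\sigma^4J_{t-1,j}.$$

Apply item 3 of Lemma 7 to each of the $n_t$ clients and average over $j$. For an absolute constant $C$,

$$J_t\le J_{t-1}+Cn_t\tau^2\big(\sigma^2b^2+b\,\sigma^4J_{t-1}\big).$$

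In other words, round $t$ multiplies $1+\sigma^2J/b$ by at most $1+Cn_t\tau^2\sigma^4b$. By the inequality of arithmetic and geometric means,

$$1+\frac{\sigma^2J_r}b\le\Big(1+\frac{Cn\tau^2\sigma^4b}r\Big)^r. \tag{12}$$

**Step 3: accuracy requires information.** Let $\varrho$ be the posterior density of $\Theta$ given the whole transcript. The score of the likelihood is centered given $\Theta$, so it is orthogonal to the score of the prior. Thus

$$\mathbb E\|\nabla\ln\varrho\|_F^2=kJ_r+dk/\sigma^2 .$$

This is finite by (11). There are finitely many transcripts, so $\sqrt\varrho\in H^1$ for each of them.

Given the transcript, $\widehat P$ is fixed, and $(I-\widehat P)\Theta$ ranges over a linear space of dimension $p=(d-k)k$. Apply Hardy's inequality to $\sqrt\varrho$ in these variables, and then integrate over $\widehat P\Theta$ and the transcript. Using (10) and $p-2\ge dk/2$,

$$\frac1{18\lambda k\varepsilon}\le\mathbb E\,\frac1{\|(I-\widehat P)\Theta\|_F^2}\le\frac{4\,(kJ_r+dk/\sigma^2)}{d^2k^2}.$$

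Since $\sigma^2=4\lambda/d$, this rearranges to

$$\sigma^2J_r\ge\frac d{18\varepsilon}-d\ge\frac d{36\varepsilon}. \tag{13}$$

**Step 4: conclusion.** Let $K=d/(b\varepsilon)\ge36^2$. Combining (13) with (11) and with (12) gives, respectively,

$$n\gtrsim\frac{d^2m}{(\lambda\tau b)^2\varepsilon}\qquad\text{and}\qquad n\gtrsim\frac{d^2}{\lambda^2\tau^2b}\,\Psi_r(K/36).$$

It remains to remove the factor $36$. By a change of variables,

$$\int_{K/36}^Kt^{1/r-1}dt=36^{1/r}\int_{K/36^2}^{K/36}t^{1/r-1}dt\le36\,\Psi_r(K/36).$$

Hence $\Psi_r(K)\le37\,\Psi_r(K/36)$. Averaging the two lower bounds on $n$ proves the theorem. ∎
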